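\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathrm{E}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\ran{\mathrm{ran}}
\def\Hcal{\mathcal H}
\def\Ecal{\mathcal E}
\def\Ocal{\mathcal O}
\def\OP{\mathrm{OP}}
\def\HS{\mathrm{HS}}
\def\Ind{\mathbb I}
\def\LS{\Lambda_{\mathrm{SIR}}}
\def\eop{\hfill$\Box$}
\newcommand{\trans}{^{\mathsf T}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf MINIMAX RATES FOR SLICED INVERSE REGRESSION}
\centerline{\large\bf IN METRIC SPACES}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
Metric sliced inverse regression obtains nonlinear sufficient predictors from a linear operator built out of two kernels. \citet{VLL} estimated this operator at the rate $n^{-1/4}$, under range conditions of order $r=2$ for the predictor and $s=2$ for the response. In this article, we determine the minimax exponent for all orders $r,s$ and all polynomial bounds on the capacities of the two kernels. Uniformly consistent estimation is possible exactly when $r>1$ and $1/r+1/s<2$, and within this region the exponent has four regimes. For $r=2$ and arbitrary bounded kernels, it equals $1/4$ if and only if $s\ge 7/8$, and it is positive if and only if $s>2/3$. We attain the exponent with a bias-corrected multilevel estimator, which allows the inverse regression functions to lie outside the reproducing kernel Hilbert space. The lower bounds hold for one fixed Gaussian kernel.
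\end{quotation}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few summaries that retain what $X$ says about a response $Y$. Sliced inverse regression \citep[SIR]{Li91} finds linear summaries from the conditional mean of $X$ given $Y$. Nonlinear SDR \citep{LLC,LiSong} looks instead for functions $f_1,\ldots,f_d$ such that
\[
Y\perp\!\!\!\perp X\mid f_1(X),\ldots,f_d(X).
\]
\citet{VLL} carried this program over to predictors and responses in metric spaces. Their metric SIR extracts the $f_j$ from the range of
\begin{align}\label{eq:original}
\LS=\Sigma_{XX}^\dagger\Sigma_{XY}\Sigma_{YY}^\dagger\Sigma_{YX},
\end{align}
where the factors are kernel covariance operators and $\dagger$ is the Moore--Penrose inverse.

Both inverses in \eqref{eq:original} are usually unbounded, so a convergence rate requires smoothness. This is expressed by the range conditions
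\begin{align}\label{eq:ranges}
\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX}^r),\qquad
\ran(\Sigma_{YX})\subseteq\ran(\Sigma_{YY}^s).
\end{align}
For $r=s=2$, Theorem 3 of \citet{VLL} bounds the operator norm error of a ridge estimator by $\Ocal_p\{\tau+1/(\tau\sqrt n)\}$, which is at best $n^{-1/4}$. It leaves open whether this rate is optimal and how much of \eqref{eq:ranges} is needed. The condition on the response is a real restriction. Already $s=1$ asks that every inverse regression function $\E\{f(X)\mid Y\}$ belong, up to a constant, to the reproducing kernel Hilbert space (RKHS) of the response.

In this article, we find the minimax exponent of the metric SIR operator as a function of $r$, $s$, and two capacity exponents. We first extend the operator to a range of orders $s<1$, where the last two factors of \eqref{eq:original} need not form a bounded operator. We then construct an estimator and prove lower bounds with the same exponent. One consequence is that, for $r=2$, the rate $n^{-1/4}$ holds for every $s>7/8$, fails for every $s<7/8$, and cannot be improved by increasing $s$. Larger $r$ or smaller predictor capacity gives faster rates.

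Several lines of work are close to ours. The sharpest rate we know in kernel SIR is that of \citet{CTL}, who improved on \citet{LiSong}. They treat the one-sided operator $\Sigma_{XX}^\dagger\Sigma_{XY}$, assumed to have finite rank, and obtain exponents approaching $1/3$ under eigenvalue decay. Estimating that operator is a regression problem, for which optimal exponents are known \citep{BM,FS,Meunier}. The regression exponent is the first of our four regimes. The other three arise from the second inverse in \eqref{eq:original}, and to our knowledge they and the consistency boundary are new. They are related to the slow rates for quadratic functionals \citep{BR,Robins}, but here the quadratic functional is an operator to which an unbounded inverse is then applied. Our estimator combines the double cross-fitting of \citet{NR}, see also \citet{McClean}, with the idea of \citet{Jin} of regularizing different output frequencies differently. In our problem the outputs are themselves estimated regression functions. One of our lower bounds adapts moment matching \citep{LNS,WY}, which \citet{Zeng} applied to unknown cell probabilities.

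Section \ref{sec:frame} gives the setting, and Section \ref{sec:pop} studies the population operator. Section \ref{sec:est} defines the estimator. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:explicit} evaluates them for arbitrary bounded kernels. The proofs are in Appendix \ref{sec:proofs}.

\section{Nonlinear SDR under Two Range Conditions}\label{sec:frame}

In this section, we recall the framework of \citet{VLL} and specify the model. Let $X$ and $Y$ take values in separable metric spaces, equipped with positive semi-definite kernels $\kappa_X,\kappa_Y$ that generate the RKHSs $\Hcal_X^0,\Hcal_Y^0$.

\begin{assumption}\label{a:kernel}
The kernels are continuous, with $\kappa_X(x,x)\le1$ and $\kappa_Y(y,y)\le1$.
\end{assumption}

\noindent
The kernels of metric SIR are functions of the distance, and so are constant on the diagonal. For them the bound is only a normalization.

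Write $(u\otimes v)h=\langle v,h\rangle u$. Let $\mu_X=\E\{\kappa_X(\cdot,X)\}$ and
\[
\Sigma_{XY}=\E[\{\kappa_X(\cdot,X)-\mu_X\}\otimes\{\kappa_Y(\cdot,Y)-\mu_Y\}],
\]
with $\mu_Y,\Sigma_{XX},\Sigma_{YY},\Sigma_{YX}$ defined in the same way. Let $\Hcal_X$ be the closure of $\ran(\Sigma_{XX})$, and $\Hcal_Y$ that of $\ran(\Sigma_{YY})$. The centered features lie in these spaces almost surely \citep[Lemma 1]{VLL}. We work on $\Hcal_X$ and $\Hcal_Y$, where $\Sigma_{XX}$ and $\Sigma_{YY}$ are injective and have trace at most one. Operators are extended by zero to the orthogonal complements.

\begin{assumption}\label{a:dense}
The spaces $\Hcal_X+\mathbb R$ and $\Hcal_Y+\mathbb R$ are dense in $L_2(P_X)$ and $L_2(P_Y)$.
\end{assumption}

\noindent
This is the usual condition under which kernel operators represent conditional expectations. Next, fix $R\ge10$, $r,s>0$, and $\nu,\omega\in(0,1]$.

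\begin{assumption}\label{a:range}
The inclusions \eqref{eq:ranges} hold, with $\|\Sigma_{XX}^{-r}\Sigma_{XY}\|_\OP\le R$ and $\|\Sigma_{YY}^{-s}\Sigma_{YX}\|_\OP\le R$.
\end{assumption}

\noindent
By \citet[Theorem 1]{Douglas}, the inclusions alone imply that both norms are finite. The assumption weakens as $r$ or $s$ decreases. To measure capacity, define
\[
\ell_X(t)=\|(\Sigma_{XX}+tI)^{-1/2}\{\kappa_X(\cdot,X)-\mu_X\}\|^2,
\]
and define $\ell_Y(t)$ likewise.

\begin{assumption}\label{a:cap}
For $0<t\le1$, we have $\ell_X(t)\le Rt^{-\nu}$ and $\ell_Y(t)\le Rt^{-\omega}$ almost surely. If $s\ge1$, the first inequality is required only in expectation.
\end{assumption}

\noindent
Assumption \ref{a:cap} holds automatically with $\nu=\omega=1$, which is the setting of \citet{VLL}. Smaller values express an embedding property of the kind used by \citet{FS}. If the eigenvalues of $\Sigma_{XX}$ are $\Ocal(j^{-\alpha})$ with $\alpha>1$, the bound in expectation holds with $\nu=1/\alpha$ and a suitable $R$.

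\section{The Metric SIR Operator}\label{sec:pop}

\subsection{Metric response}

The two range conditions can be traded against each other. The following lemma is a form of the Heinz interpolation inequality.

\begin{lemma}\label{lem:interp}
Suppose Assumptions \ref{a:kernel} and \ref{a:range} hold. For every $\theta\in[0,1]$, there is an operator $C_\theta$ with $\|C_\theta\|_\OP\le R$ and $\Sigma_{XY}=\Sigma_{XX}^{\theta r}C_\theta\Sigma_{YY}^{(1-\theta)s}$.
\end{lemma}

We call $(r,s)$ \emph{admissible} if
\[
r>1\qquad\text{and}\qquad 1/r+1/s<2.
\]
For admissible $(r,s)$ with $s\le1$, set $\delta=2s-1-s/r>0$ and $\chi=\min(\nu s/r,\omega)$, and let
\begin{align}\label{eq:D}
\begin{gathered}
D_1=2s-1+\chi,\qquad D_2=2s-1+\frac\omega2-\frac{(1-\nu)s}{2r},\\
D=\max(D_1,D_2,\omega).
\end{gathered}
\end{align}
When $s>1$, we replace $s$ by $1$ in these definitions and in Theorem \ref{th:pop}(a). Let $\Gamma$ be the covariance operator of $\E\{\kappa_X(\cdot,X)\mid Y\}$.

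\begin{theorem}\label{th:pop}
Suppose Assumptions \ref{a:kernel} to \ref{a:range} hold with $(r,s)$ admissible. Then:
\begin{enumerate}[(a)]
\item $\LS:=\Sigma_{XX}^\dagger\Gamma$ is well defined, and equals $\Sigma_{XX}^{\delta r/s}U$ for an operator $U$ with $\|U\|_\OP\le R^2$.
\item If $s\ge1$, this operator coincides with \eqref{eq:original}.
\item If $\mathcal G\subseteq\sigma(X)$ and $Y\perp\!\!\!\perp X\mid\mathcal G$, then $f(X)$ is $\mathcal G$-measurable, up to a null set, for every $f$ in the closure of $\ran(\LS)$.
\end{enumerate}
\end{theorem}

\noindent
Part (c) says that the extended operator remains unbiased for the central class.

\subsection{Discrete response}

Suppose $Y$ takes finitely many values and $\kappa_Y$ is strictly positive definite. Then $\Hcal_Y$ has finite dimension, the second inclusion in \eqref{eq:ranges} holds for every $s$, and $\ran(\Gamma)=\ran(\Sigma_{XY})$. The operator in Theorem \ref{th:pop} is the discrete response operator $\Lambda_{\mathrm{SIR,D}}$ of \citet{VLL}. Our results for $s\ge1$ therefore cover the setting of their Theorem 4 as well.

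\section{Sample Estimation}\label{sec:est}

In this section, we define the estimator from i.i.d.\ observations $(X_i,Y_i)$, $i=1,\ldots,n$, and show how to compute it.

\subsection{Estimation at the operator level}

We remove the unknown means by taking differences,
\[
\phi_i=\frac{\kappa_X(\cdot,X_{2i-1})-\kappa_X(\cdot,X_{2i})}{\sqrt2},\qquad
\psi_i=\frac{\kappa_Y(\cdot,Y_{2i-1})-\kappa_Y(\cdot,Y_{2i})}{\sqrt2}.
\]
These pairs are i.i.d.\ with mean zero and the same covariance operators as the original features. Form four disjoint folds of $n_0=\lfloor n/8\rfloor$ pairs, and let $\E_j$ denote the average over fold $j$.

The inverse regression is fitted on fold 1 with ridge parameters $\tau_0,\ldots,\tau_K$:
\[
\hat m_k(v)=\E_1(\phi\otimes\psi)\{\E_1(\psi\otimes\psi)+\tau_kI\}^{-1}v,\qquad \hat m_{-1}=0.
\]
Let $\hat m'$ be the same fit on fold 2 with the parameter $\tau_K$. We invert $\Sigma_{XX}$ by iterated ridge regularization on fold 4. With $J=\lceil r-1\rceil$, put
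\[
F_\lambda(x)=\sum_{j=1}^J\frac{\lambda^{j-1}}{(x+\lambda)^j},\qquad
\hat F_k=F_{\lambda_k}\{\E_4(\phi\otimes\phi)\}.
\]
For $r\le2$ this is the ordinary ridge inverse. With the fitted functions evaluated at $\psi$, our estimator is
\begin{align}\label{eq:estimator}
\tilde\Lambda=\sum_{k=0}^K\hat F_k\,\E_3\{\phi\otimes(\hat m_k-\hat m_{k-1})\}
+\hat F_K\,\E_3\{\hat m'\otimes(\phi-\hat m_K)\}.
\end{align}
The sum regresses each increment of the inverse regression on $X$ with its own ridge parameter. Later increments are rougher but smaller, which changes their balance of bias and variance. The last term removes the first-order error of $\hat m_K$.

For the tuning parameters, let
\[
\lambda_0=n^{-1/(2r-1+\nu)},\qquad
\tau_*=\max\{n^{-1/D},(n^{-1}\log^2n)^{1/\omega}\}.
\]
If $s\ge1$, take $K=0$ and $\tau_0=\lambda_0^r$. If $s<1$, take
\begin{align}\label{eq:ladder}
K=\lceil\log n\rceil,\qquad\tau_k=\tau_*^{k/K},\qquad
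\lambda_k=\lambda_0^{1-k/K}\tau_k^{s/r}.
\end{align}

\subsection{Estimation under a coordinate representation}

Let $\Phi_j:\mathbb R^{n_0}\to\Hcal_X$ have the $\phi_i$ of fold $j$ as its columns. Let $G_{jj'}$ be the matrix of inner products between the $\psi_i$ of folds $j$ and $j'$. Set $H_{-1}=0$, $H_k=G_{31}(G_{11}+n_0\tau_kI)^{-1}$, and $H'=G_{32}(G_{22}+n_0\tau_KI)^{-1}$. Then
\[
n_0\tilde\Lambda=\sum_{k=0}^K\hat F_k\Phi_3(H_k-H_{k-1})\Phi_1^*
+\hat F_K\Phi_2(H')\trans(\Phi_3^*-H_K\Phi_1^*).
\]
Each $\hat F_k$ is a polynomial in $I-\Phi_4(\Phi_4^*\Phi_4+n_0\lambda_kI)^{-1}\Phi_4^*$. The estimator thus requires only Gram matrices and $\Ocal(n^3\log n)$ operations. The leading eigenfunctions of $\tilde\Lambda\tilde\Lambda^*$ serve as the sufficient predictors.

\section{Asymptotic Theory}\label{sec:theory}

We begin with the estimator of \citet{VLL},
\[
\hat\Lambda_{\mathrm{SIR}}=(\hat\Sigma_{XX}+\tau_XI)^{-1}\hat\Sigma_{XY}(\hat\Sigma_{YY}+\tau_YI)^{-1}\hat\Sigma_{YX},
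\]
formed from the sample covariance operators. Lemma \ref{lem:interp} already lowers its requirement from $s=2$ to $s=1$, once the two ridge parameters are allowed to differ.

\begin{proposition}\label{prop:old}
Suppose Assumptions \ref{a:kernel} and \ref{a:range} hold with $r=2$ and $s=1$, and define $\LS$ by \eqref{eq:original}. If $\tau_Y=n^{-1/2}$, then
\[
\|\hat\Lambda_{\mathrm{SIR}}-\LS\|_\OP=\Ocal_p\{\tau_X+1/(\tau_X\sqrt n)\}.
\]
\end{proposition}

Our main result is that the minimax exponent is
\begin{align}\label{eq:gamma}
\gamma=\min(\gamma_X,\gamma_Y),\qquad\text{where}\quad
\gamma_X=\frac{r-1}{2r-1+\nu},\quad\gamma_Y=\frac\delta D.
\end{align}
For $s\ge1$ we always have $\gamma_X<\gamma_Y$. Indeed, in that case $r\delta=r-1$ and $rD\le\max\{r+\nu,(3r-1+\nu)/2\}<2r-1+\nu$.

\begin{theorem}\label{th:upper}
Suppose Assumptions \ref{a:kernel} to \ref{a:cap} hold with $(r,s)$ admissible. Let $a_n=n^{-\gamma_X}+\tau_*^\delta$, multiplied by $\log n$ if $\gamma_X=\gamma_Y$. There are $c_1,n_1$, depending only on $(r,s,\nu,\omega,R)$, such that, for $n\ge n_1$ and $x>0$,
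\[
P\big(\|\tilde\Lambda-\LS\|_\OP>xa_n\big)\le c_1x^{-2}+n^{-1}.
\]
\end{theorem}

For the converse, take both metric spaces to be $\ell_2$ and both kernels to be $\kappa(x,x')=\exp(-\|x-x'\|^2)$. Let $\mathcal P$ be the set of finitely supported laws of $(X,Y)$ that satisfy Assumptions \ref{a:dense} to \ref{a:cap}. For these laws, $\LS=\Sigma_{XX}^\dagger\Gamma$ is defined whether or not $(r,s)$ is admissible.

\begin{theorem}\label{th:lower}
If $(r,s)$ is admissible, let
\[
\underline a_n=n^{-\gamma_X}+n^{-\delta/D_1}+n^{-\delta/D_2}
+n^{-\delta/\omega}(\log n)^{-4-2\delta/\omega}.
\]
Otherwise, let $\underline a_n=1$. There is $c_2>0$ such that, for all large $n$,
\[
\inf_{\check\Lambda}\sup_{P\in\mathcal P}
P\big(\|\check\Lambda-\LS\|_\OP\ge c_2\underline a_n\big)\ge\frac14,
\]
where the infimum is over all estimators based on $n$ observations.
\end{theorem}

\noindent
We make three remarks. First, both bounds have the exponent $\gamma$ throughout the admissible region. They agree up to constants if $\gamma_X<\gamma_Y$, or if $\gamma_Y<\gamma_X$ and $D>\omega$. In the other cases they differ by a power of $\log n$, which we do not determine.

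Second, suppose $s\ge1$ and the eigenvalues of $\Sigma_{XX}$ are $\Ocal(j^{-\alpha})$ with $\alpha>1$. With $\beta=r-1$, Theorem \ref{th:upper} gives the exponent $\alpha\beta/(2\alpha\beta+\alpha+1)$ for every $\beta>0$, with no rank condition. For their one-sided operator, \citet[Theorem 3.7]{CTL} obtain this exponent when $(\alpha-1)/(2\alpha)\le\beta\le1$, and a smaller one otherwise. Ours tends to $1/2$ as $\beta\to\infty$.

Third, the upper bound holds on all separable metric spaces, and optimality refers to the worst case among them. A particular space may permit faster rates. The tuning uses $(r,s,\nu,\omega)$, and we do not address adaptation.

\section{Explicit Rates}\label{sec:explicit}

In this section, we evaluate \eqref{eq:gamma} for $\nu=\omega=1$, so that nothing is assumed about capacity. Under the predictor condition $r=2$ of \citet{VLL},
\[
\gamma=
\begin{cases}
1/4, & s\ge 7/8,\\[2pt]
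(3s-2)/(4s-1), & 3/4\le s\le7/8,\\[2pt]
(3s-2)/2, & 2/3<s\le3/4,
\end{cases}
\]
and no estimator is uniformly consistent for $s\le2/3$. For general $r>1$, the regression exponent $(r-1)/(2r)$ is attained exactly when
\[
s\ge\max\left\{\frac{3r+1}{4r},\ \frac{r(r+1)}{2r^2-r+1}\right\}.
\]
This threshold is always below one. The remaining regime, $\gamma=\delta/D_1$, occurs for instance at $r=3/2$ and $s=4/5$, where $\gamma=1/17$.

\appendix
\section{Proofs of the theoretical results}\label{sec:proofs}

We abbreviate $\Sigma=\Sigma_{XX}$, $S=\Sigma_{YY}$, $C=\Sigma_{XY}$, and $\Lambda=\LS$. For a covariance operator $A$, we write $A_t=A+tI$. An unmarked norm of an operator is the operator norm. Constants in $\lesssim$ and $\asymp$ depend only on $(r,s,\nu,\omega,R)$.

\bigskip\noindent
\textbf{Proof of Lemma \ref{lem:interp}}:
Let $f$ and $g$ be unit vectors that are finite combinations of eigenvectors of $\Sigma$ and $S$. Extend the inner products bilinearly to complex scalars. The function
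\[
z\mapsto\langle\Sigma^{-zr}f,\,CS^{-(1-z)s}g\rangle
\]
is entire, and bounded on $0\le\mathrm{Re}\,z\le1$. Imaginary powers are unitary, so Assumption \ref{a:range} bounds it by $R$ on both boundary lines. The three lines theorem gives the same bound at $z=\theta$. The resulting bilinear form extends to the required operator $C_\theta$. \eop

\bigskip\noindent
\textbf{Proof of Theorem \ref{th:pop}}:
Let $(\mu_j,\varphi_j)$ be the eigenpairs of $S$. By Assumption \ref{a:dense}, the variables $\mu_j^{-1/2}[\varphi_j(Y)-\E\{\varphi_j(Y)\}]$ form an orthonormal basis of the centered part of $L_2(P_Y)$. Hence, in mean square,
\begin{align}\label{eq:series}
\E\{\kappa_X(\cdot,X)\mid Y\}-\mu_X=\sum_j\mu_j^{-1}[\varphi_j(Y)-\E\{\varphi_j(Y)\}]\,C\varphi_j,
\end{align}
and $\Gamma=\sum_j\mu_j^{-1}C\varphi_j\otimes C\varphi_j$. We may assume $s\le1$. Apply Lemma \ref{lem:interp} to the first factor with $\theta=2-1/s$, and to the second with $\theta=0$. The powers of $\mu_j$ cancel, and $\Gamma=\Sigma^{1+\delta r/s}C_{2-1/s}C_0^*$. This proves (a). When $s=1$, the same series equals $CS^\dagger C^*$, which proves (b).

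For $f,f'\in\Hcal_X$,
\[
\cov\{(\Lambda f)(X),f'(X)\}=\langle\Gamma f,f'\rangle=\cov[\E\{f(X)\mid Y\},f'(X)].
\]
By density, $(\Lambda f)(X)$ differs by a constant from $\E[\E\{f(X)\mid Y\}\mid X]$. By conditional independence, the latter equals $\E[\E\{f(X)\mid Y\}\mid\mathcal G]$. Convergence in $\Hcal_X$ implies pointwise convergence, so (c) follows. \eop

\bigskip\noindent
\textbf{Proof of Proposition \ref{prop:old}}:
Let $A=S^\dagger C^*$ and $B=\Sigma^\dagger C$, with ridge estimators $\hat A$ and $\hat B$. Lemma \ref{lem:interp} gives $B=\Sigma C_1=C_{1/2}S^{1/2}$. The sample covariance operators have errors $\Ocal_p(n^{-1/2})$, since the features are bounded. Therefore
\[
\hat B-B=\hat\Sigma_{\tau_X}^{-1}(\hat C-\hat\Sigma B)
-\tau_X\hat\Sigma_{\tau_X}^{-1}\{\hat\Sigma+(\Sigma-\hat\Sigma)\}C_1
\]
has norm $\Ocal_p\{\tau_X+1/(\tau_X\sqrt n)\}$. Next, $\hat A-A=\hat S_{\tau_Y}^{-1}(\hat C^*-\hat SA-\tau_YA)$, where the last factor is $\Ocal_p(n^{-1/2})$. In particular $\|\hat A\|=\Ocal_p(1)$. Since $S\preceq(1+\sqrt n\|\hat S-S\|)\hat S_{\tau_Y}$, we have $\|S^{1/2}\hat S_{\tau_Y}^{-1}\|=\Ocal_p(n^{1/4})$, and so $\|B(\hat A-A)\|=\Ocal_p(n^{-1/4})$. The claim follows from $\hat B\hat A-BA=(\hat B-B)\hat A+B(\hat A-A)$ and $n^{-1/4}\le\tau_X+1/(\tau_X\sqrt n)$. \eop

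\bigskip\noindent
\textbf{Proof of Theorem \ref{th:upper}}:
We may assume $s\le1$ and $n$ large. After some notation, we prove three auxiliary lemmas and then combine them.

Let $(\phi,\psi)$ be a fresh copy of $(\phi_1,\psi_1)$. Write $\E_0$ for integration over this copy with the data held fixed. We have $\|\phi\|,\|\psi\|\le\sqrt2$ and $\|S_t^{-1/2}\psi\|^2\le2Rt^{-\omega}$. Likewise $\|\Sigma_t^{-1/2}\phi\|^2\le2Rt^{-\nu}$, almost surely if $s<1$ and in expectation if $s=1$.

By \eqref{eq:series}, the conditional mean of $\phi$ given its two responses is $m=\sum_j\mu_j^{-1}\langle\varphi_j,\psi\rangle C\varphi_j$. This is a function of $\psi$, so $m=\E(\phi\mid\psi)$ and $\|m\|\le\sqrt2$. Put $\varepsilon=\phi-m$. The operator $W=CS^{-1/2}$ extends to a Hilbert--Schmidt operator, and $\E_0(m\otimes m)=WW^*=\Gamma\preceq\Sigma$.

For a Hilbert space valued function $v$, define
\[
|v|_{2,j}^2=\E_j\|v\|^2,\qquad |v|_{w,j}^2=\|\E_j(v\otimes v)\|,
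\]
and omit $j$ when $j=0$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
\|\E_j(u\otimes v)\|\le|u|_{w,j}|v|_{w,j},\qquad
\|\E_j(u\otimes v)\|_\HS\le|u|_{2,j}|v|_{w,j},
\end{align}
and the roles of $u$ and $v$ can be exchanged. Finally, set
\[
\Theta_\tau=CS^{-1}\Ind(S>\tau),\qquad e_\tau=m-\Theta_\tau\psi,\qquad
\rho(\tau)=\tau^{(2s-1-\chi)/2}.
\]
The exponent of $\rho$ is at least $\delta/2>0$. Since $(2s-1-\chi)r/s\ge1-\nu$, we also have
\begin{align}\label{eq:rhoL}
\lambda^{-1}\rho(\lambda^{r/s})\le\lambda^{-(1+\nu)/2},\qquad0<\lambda\le1.
\end{align}

The first lemma turns the two range conditions into approximation bounds.

\begin{lemma}\label{lem:approx}
For $\tau,\lambda\in(0,1]$:
\begin{enumerate}[(a)]
\item $\|\Theta_\tau\|\le R\tau^{s-1}$ and $|e_\tau|_w\le R\tau^{s-1/2}$;
\item $|e_\tau|_2+\tau^{1/2}\|\Theta_\tau\|_\HS\lesssim\rho(\tau)$;
\item $\|e_\tau\|\lesssim\log(2/\tau)+\tau^{s-1/2-\omega/2}$ almost surely;
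\item $|F_\lambda(\Sigma)m|_2\lesssim\lambda^{-1}\rho(\lambda^{r/s})+\log(2/\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $C=C_0S^s$.

We have $\mathrm{tr}(\Sigma\Sigma_t^{-1})\le Rt^{-\nu}$. Taking $t$ to be the $j$th eigenvalue of $\Sigma$ shows that this eigenvalue is $\lesssim j^{-1/\nu}$. In the same way $\mu_j\lesssim j^{-1/\omega}$. By Assumption \ref{a:range}, the $j$th singular value of $C$ is then $\lesssim\min(j^{-r/\nu},j^{-s/\omega})=j^{-s/\chi}$. Let $\Pi_a=\Ind(a/2<\Sigma\le a)$ and $\Pi_u'=\Ind(u/2<S\le u)$. If $a^r=u^s\le 1$, both $\Pi_aC$ and $C\Pi_u'$ have norm at most $Ru^s$. Therefore
\begin{align}\label{eq:block}
\|\Pi_aC\|_\HS^2+\|C\Pi_u'\|_\HS^2\lesssim\sum_j\min(u^{2s},j^{-2s/\chi})\lesssim u\rho(u)^2.
\end{align}
Summing over dyadic $u$ gives $|e_\tau|_2^2\lesssim\sum_{u<2\tau}\rho(u)^2$ and $\|\Theta_\tau\|_\HS^2\lesssim\sum_{u>\tau}u^{-1}\rho(u)^2$. These geometric sums prove (b), because $0<2s-1-\chi<1$.

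For (c), $\|\Pi_u'\psi\|^2\le2u\|S_u^{-1/2}\psi\|^2\lesssim u^{1-\omega}$. Hence $\|\Theta_\tau\psi\|\lesssim\sum_{\tau<u\le1}u^{s-1/2-\omega/2}$, again over dyadic $u$, while $m$ is bounded.

For (d), take $u=a^{r/s}$. By \eqref{eq:block} and (b),
\[
\|\Pi_aW\|_\HS^2\le u^{-1}\|\Pi_aC\|_\HS^2+|e_u|_2^2\lesssim\rho(a^{r/s})^2.
\]
As $F_\lambda(x)\le J/(x+\lambda)$, we obtain $|F_\lambda(\Sigma)m|_2^2\lesssim\sum_a(a+\lambda)^{-2}\rho(a^{r/s})^2$ over dyadic $a\le1$. The terms with $a\le\lambda$ sum to $\lesssim\lambda^{-2}\rho(\lambda^{r/s})^2$. The other terms either have a geometric sum of the same order or are each bounded by one.
\end{proof}

We now define a good event. For $j=1,2,3$, let $\Ecal_j$ be the event that, for all $k$,
\[
\tfrac12S_{\tau_k}\preceq\E_j(\psi\otimes\psi)+\tau_kI\preceq\tfrac32S_{\tau_k},\qquad
|e_{\tau_k}|_{w,j}\le2R\tau_k^{s-1/2}.
\]
Let $\hat\Sigma=\E_4(\phi\otimes\phi)$, and let $\Ecal_4$ be the event that $\hat\Sigma_{\lambda_k}\succeq\Sigma_{\lambda_k}/2$ for all $k$. Put $\Ecal=\bigcap_j\Ecal_j$.

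We use Lemma 1 of \citet{Oliveira}, which holds in separable Hilbert spaces. If $\|Z\|^2\le B$ and $\|\E(Z\otimes Z)\|\le1$, the average of $n_0$ independent copies of $Z\otimes Z$ is within $1/2$ of its mean in operator norm, except with probability $4n_0^2\exp\{-n_0/(80B)\}$. Apply this to
\[
S_{\tau_k}^{-1/2}\psi,\qquad e_{\tau_k}/(R\tau_k^{s-1/2}),\qquad\Sigma_{\lambda_k}^{-1/2}\phi.
\]
We have $\tau_k\ge\tau_*$; for $s=1$ this follows from $\tau_0^\delta=n^{-\gamma_X}$ and $\gamma_X<\gamma_Y$. Thus $\tau_k^{-\omega}\le n/\log^2n$. Since $s/r<2s-1<D$, both $\tau_k^{1-2s}$ and $\lambda_k^{-1}$ are at most $n^{1-c}$ for some $c>0$. With Lemma \ref{lem:approx}(a,c), this gives $B\lesssim n/\log^2n$ in all three cases. A union bound yields $P(\Ecal^c)\le1/n$.

Write $Z=\Ocal_2(a)$ if $\E(\|Z\|^2\Ind_\Ecal)\lesssim a^2$. Such bounds add, by Minkowski's inequality. The event $\Ecal_j$ depends only on fold $j$, and for $j\le3$ only on its $\psi_i$. When we integrate over a whole fold, we drop its indicator. The resulting bound does not involve that fold, so the indicator can be restored at the cost of a factor two.

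The second lemma describes the fitted inverse regression. Fix $\tau=\tau_k$, let $\hat S=\E_1(\psi\otimes\psi)$, and decompose $d_k=\hat m_k-m=b_k+\xi_k$, where
\[
\bar\Theta_k=\E_1(m\otimes\psi)\hat S_\tau^{-1},\qquad
b_k=\bar\Theta_k\psi-m,\qquad
\xi_k=\E_1(\varepsilon\otimes\psi)\hat S_\tau^{-1}\psi.
\]
Let $\E^*$ be the conditional expectation given everything except the $\phi_i$ of fold 1.

\begin{lemma}\label{lem:fit}
Let $j\in\{0,3\}$, and let $T$ be a bounded operator determined by fold 4.
\begin{enumerate}[(a)]
\item On $\Ecal$, $\|\bar\Theta_k\|\lesssim\tau^{s-1}$ and $|b_k|_{w,j}\lesssim\tau^{s-1/2}$. Also $|b_k|_{2,j}=\Ocal_2\{\rho(\tau)\}$.
\item If $|T\phi|_2\le B$ on $\Ecal_4$, then $|T\xi_k|_{2,j}=\Ocal_2\{B(n\tau^\omega)^{-1/2}\}$. Also, on $\Ecal_1$, $\E^*\|\xi_k(\psi)\|^2\lesssim1$ for almost every $\psi$.
\item If $\|T\phi\|\le B$ almost surely and the function $v$ is fixed under $\E^*$, then, on $\Ecal$,
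\[
\E^*\|\E_j(v\otimes T\xi_k)\|_\HS^2\lesssim n^{-1}B^2|v|_{2,j}^2.
\]
\end{enumerate}
The same statements hold for $d'=\hat m'-m=b'+\xi'$, with fold 2 in place of fold 1 and $\tau=\tau_K$.
\end{lemma}

\begin{proof}
On $\Ecal$ we have $|\hat S_\tau^{-1/2}\psi|_{w,j}^2\le3$, and on $\Ecal_1$ we have $\|\hat S_\tau^{-1/2}\psi\|^2\lesssim\tau^{-\omega}$. Now $b_k=(\bar\Theta_k-\Theta_\tau)\psi-e_\tau$, and
\[
(\bar\Theta_k-\Theta_\tau)\hat S_\tau^{1/2}
=-\tau\Theta_\tau\hat S_\tau^{-1/2}+\E_1(e_\tau\otimes\hat S_\tau^{-1/2}\psi).
\]
By \eqref{eq:CS}, the right side has operator norm at most $\tau^{1/2}\|\Theta_\tau\|+|e_\tau|_{w,1}$. Its Hilbert--Schmidt norm is at most $\tau^{1/2}\|\Theta_\tau\|_\HS+|e_\tau|_{2,1}$. Lemma \ref{lem:approx}(a,b) and the definition of $\Ecal$ give (a).

Under $\E^*$, the $\varepsilon_i$ of fold 1 are independent with mean zero. Summing over this fold,
\[
\E^*\|T\xi_k(\psi)\|^2=n_0^{-2}\sum_i\E^*\|T\varepsilon_i\|^2\,\langle\psi_i,\hat S_\tau^{-1}\psi\rangle^2.
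\]
For the first claim of (b), use $\E_j\langle\psi_i,\hat S_\tau^{-1}\psi\rangle^2\lesssim\tau^{-\omega}$ and $|T\varepsilon|_2\le|T\phi|_2$. For the second, use $\sum_i\langle\psi_i,\hat S_\tau^{-1}\psi\rangle^2\lesssim n_0\tau^{-\omega}$ and $\tau^{-\omega}\le n$. In the same way, the left side of (c) is at most
\[
\frac{4B^2}{n_0^2}\sum_i\|\E_j(v\otimes\psi)\hat S_\tau^{-1}\psi_i\|^2
\le\frac{4B^2}{n_0}\|\E_j(v\otimes\hat S_\tau^{-1/2}\psi)\|_\HS^2,
\]
and \eqref{eq:CS} finishes the proof.
\end{proof}

The third lemma controls the estimated inverse. Put $F_k=F_{\lambda_k}(\Sigma)$ and $L_k=\lambda_k^{-(1+\nu)/2}$.

\begin{lemma}\label{lem:inverse}
Let $\lambda=\lambda_k$. On $\Ecal_4$, $\|\hat F_k\|\lesssim\lambda^{-1}$ and $|\hat F_k\phi|_2\lesssim L_k$. For a fixed Hilbert--Schmidt operator $G$, with $G_j=\lambda^j\Sigma_\lambda^{-j-1}G$,
\begin{align}\label{eq:resolvent}
\E\{\Ind_{\Ecal_4}\|(\hat F_k-F_k)G\|_\HS^2\}
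\lesssim\frac1{n\lambda}\sum_{j=0}^{J-1}\E_0\big(\|\Sigma_\lambda^{-1/2}\phi\|^2\|G_j^*\phi\|^2\big).
\end{align}
If $s<1$, then $\|\hat F_k\phi\|\lesssim L_k$ almost surely on $\Ecal_4$, and the right side of \eqref{eq:resolvent} is $\lesssim n^{-1}L_k^2\|\Sigma_\lambda^{-1/2}G\|_\HS^2$.
\end{lemma}

\begin{proof}
On $\Ecal_4$, $\|\hat\Sigma_\lambda^{-1}\Sigma_\lambda^{1/2}\|\le(2/\lambda)^{1/2}$. Thus $\|\hat F_k\Sigma_\lambda^{1/2}\|\lesssim\lambda^{-1/2}$, which gives the bounds on $\hat F_k$ and $\hat F_k\phi$. With the contractions $Q=\lambda\Sigma_\lambda^{-1}$ and $\hat Q=\lambda\hat\Sigma_\lambda^{-1}$, the resolvent identity gives
\[
\hat F_k-F_k=\sum_{i,j\ge0,\ i+j<J}\hat Q^i\hat\Sigma_\lambda^{-1}(\Sigma-\hat\Sigma)\Sigma_\lambda^{-1}Q^j.
\]
Hence $\|(\hat F_k-F_k)G\|_\HS\lesssim\lambda^{-1/2}\sum_{j<J}\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)G_j\|_\HS$. Each term is a centered average of copies of $\Sigma_\lambda^{-1/2}\phi\otimes G_j^*\phi$, which proves \eqref{eq:resolvent}. The last claim follows from $\E_0\|G_j^*\phi\|^2=\|\Sigma^{1/2}G_j\|_\HS^2\le\|\Sigma_\lambda^{-1/2}G\|_\HS^2$.
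\end{proof}

We turn to the theorem. Set $g_k=\hat m_k-\hat m_{k-1}$ and $u_k=\phi$ for $k\le K$. Set $g_{K+1}=m-\hat m_K$ and $u_{K+1}=m$, and give the index $K+1$ the same tuning parameters as $K$. Since
\[
\hat m'\otimes(\phi-\hat m_K)=m\otimes g_{K+1}+\hat m'\otimes\varepsilon-d'\otimes d_K,
\]
we have $\tilde\Lambda-\Lambda=V_1+V_2+V_3-V_4$, where
\begin{align*}
V_1&=\sum_{k=0}^{K+1}\big\{\hat F_k(\E_3-\E_0)(u_k\otimes g_k)+(\hat F_k-F_k)\E_0(m\otimes g_k)\big\},\\
V_2&=\sum_{k=0}^{K+1}F_k\E_0(m\otimes g_k)-\Lambda,\\
V_3&=\hat F_K\E_3(\hat m'\otimes\varepsilon),\qquad V_4=\hat F_K\E_3(d'\otimes d_K).
\end{align*}

\medskip\noindent\textit{The case $s<1$.} Consecutive parameters in \eqref{eq:ladder} are comparable, and $\lambda_K=\tau_K^{s/r}$. Define
\[
\Delta_k=\lambda_k^{r-1}\tau_k^{s-1}+\frac{L_k\rho(\tau_k)}{\sqrt n}
+\frac{L_k}{n\tau_k^{\omega/2}}+\frac{\rho(\lambda_k^{r/s})}{\lambda_k\sqrt n}.
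\]
We show that each $V_i$ is $\Ocal_2(\sum_{k\le K}\Delta_k+n^{-1/2}\log^2n)$.

For $V_1$, Lemma \ref{lem:fit}(a,b) gives $|g_k|_2=\Ocal_2\{\rho(\tau_k)+(n\tau_k^\omega)^{-1/2}\}$. This includes $k=0$, because $\tau_0=1$ and $m$ is bounded. By Lemma \ref{lem:inverse} and Jensen's inequality, $\|\hat F_ku_k\|\lesssim L_k$. Integrating over fold 3 therefore bounds the mean square of the first summand by a multiple of $n^{-1}L_k^2|g_k|_2^2$. The second summand obeys the same bound by Lemma \ref{lem:inverse}, since \eqref{eq:CS} and $\Gamma\preceq\Sigma$ give $\|\Sigma_{\lambda_k}^{-1/2}\E_0(m\otimes g_k)\|_\HS\le|g_k|_2$.

For $V_2$, summation by parts gives
\[
V_2=F_K\Gamma-\Lambda+\sum_{k<K}(F_k-F_{k+1})\{C\bar\Theta_k^*+\E_0(m\otimes\xi_k)\}.
\]
For $0\le a\le J$, we have $x^a\{1-xF_\lambda(x)\}=x^a\{\lambda/(x+\lambda)\}^J\le\lambda^a$. With Theorem \ref{th:pop}(a), this yields
\[
\|F_K\Gamma-\Lambda\|\lesssim\lambda_K^{\delta r/s}=\tau_K^\delta=\lambda_K^{r-1}\tau_K^{s-1}.
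\]
With $C=\Sigma^rC_1$ and Lemma \ref{lem:fit}(a), it yields $\|(F_k-F_{k+1})C\bar\Theta_k^*\|\lesssim\lambda_k^{r-1}\tau_k^{s-1}$ on $\Ecal$. For the term containing $\xi_k$, apply Lemma \ref{lem:fit}(c) with $v=(F_k-F_{k+1})m$ and $T=I$. By Lemma \ref{lem:approx}(d), this term is $\Ocal_2(\Delta_k+n^{-1/2}\log n)$.

For $V_3$ and $V_4$, we drop the index $K$. Lemma \ref{lem:fit}(a,b) gives, for $j\in\{0,3\}$,
\begin{align}\label{eq:Fd}
|\hat Fd'|_{2,j}=\Ocal_2\{\lambda^{-1}\rho(\tau)+L(n\tau^\omega)^{-1/2}\}=\Ocal_2(\sqrt n\,\Delta_K).
\end{align}
Let $G=W\Ind(S>\tau)$. It has rank $\lesssim\tau^{-\omega}$, and $\|\Sigma_\lambda^{-1/2}G\|\le1$. Lemmas \ref{lem:approx}(b) and \ref{lem:inverse} then give
\[
|(\hat F-F)m|_2\lesssim\|(\hat F-F)G\|_\HS+\lambda^{-1}|e_\tau|_2=\Ocal_2(\sqrt n\,\Delta_K).
\]
Together with Lemma \ref{lem:approx}(d), these bounds show that $|\hat F\hat m'|_2=\Ocal_2(\sqrt n\,\Delta_K+\log n)$. Given folds 2 and 4, $V_3$ is a centered average, and $\varepsilon$ is bounded. Hence $V_3=\Ocal_2(\Delta_K+n^{-1/2}\log n)$. Finally,
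\begin{align}\label{eq:V4}
V_4=\hat F\E_3(b'\otimes b)+\E_3(\hat F\xi'\otimes b)+\E_3(\hat Fd'\otimes\xi).
\end{align}
On $\Ecal$, the first term has norm $\lesssim\lambda^{-1}\tau^{2s-1}=\tau^\delta$, by \eqref{eq:CS} and Lemma \ref{lem:fit}(a). The second is $\Ocal_2\{n^{-1/2}L\rho(\tau)\}$, by Lemma \ref{lem:fit}(c) on fold 2 applied to its adjoint. The third is $\Ocal_2(\Delta_K)$, by Lemma \ref{lem:fit}(c) on fold 1 and \eqref{eq:Fd}.

It remains to sum the $\Delta_k$. Each of the four terms of $\Delta_k$ is a geometric sequence in $k$. At $k=0$, each is at most $\lambda_0^{r-1}=n^{-1/2}L_0=n^{-\gamma_X}$, using \eqref{eq:rhoL} for the last one. At $k=K$, the first equals $\tau_*^\delta$ and the second is at most the fourth. The third and fourth equal
\[
\tau_*^\delta(n\tau_*^{D_2})^{-1}\qquad\text{and}\qquad\tau_*^\delta(n\tau_*^{D_1})^{-1/2}.
\]
All four are thus at most $\tau_*^\delta$, and
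\[
\sum_{k=0}^K\Delta_k\le4\sum_{k=0}^K(n^{-\gamma_X})^{1-k/K}(\tau_*^\delta)^{k/K}\lesssim a_n.
\]
The last step uses that the ratio of consecutive terms tends to $e^{\gamma_X-\gamma_Y}$. Also $n^{-1/2}\log^2n\lesssim a_n$, since $\gamma_X<1/2$.

\medskip\noindent\textit{The case $s=1$.} Now $K=0$, $\tau=\lambda^r$, and $\tau^\delta=n^{-1/2}L=n^{-\gamma_X}$. The term $V_2=F\Gamma-\Lambda$ is bounded as before. On $\Ecal_4$, $|\hat Fm|_2\le|\hat F\phi|_2\lesssim L$.

Lemma \ref{lem:fit}(a,b) gives $\E^*\|g_k(\psi)\|^2\lesssim1$, so $\hat F(\E_3-\E_0)(u_k\otimes g_k)=\Ocal_2(n^{-1/2}L)$ for $k=0,1$. The rest of $V_1$ is $(\hat F-F)\Gamma$. It has the same order by \eqref{eq:resolvent}, because $\|G_j\|\le\|\Lambda\|\le R^2$ for $G=\Gamma$.

The first bound in \eqref{eq:Fd} remains valid, and by \eqref{eq:rhoL} it is $\Ocal_2(L)$. Hence $V_3$ and the third term of \eqref{eq:V4} are $\Ocal_2(n^{-1/2}L)$. The first term of \eqref{eq:V4} is bounded as before. The second has norm at most $|\hat F\xi'|_{2,3}|b|_{w,3}=\Ocal_2(n^{-1/2}L\tau^{(1-\omega)/2})$.

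\medskip
In both cases $\tilde\Lambda-\Lambda=\Ocal_2(a_n)$. Markov's inequality and $P(\Ecal^c)\le1/n$ complete the proof of Theorem \ref{th:upper}. \eop

\bigskip\noindent
\textbf{Proof of Theorem \ref{th:lower}}:
We describe a family of contingency tables and reduce the estimation of $\Lambda$ to the recovery of signs. We then choose four priors, one for each term of $\underline a_n$.

Fix $\lambda,\tau\in(0,1]$, positive integers $M\le\lambda^{-\nu}$ and $N$, and a number $\underline q\in[\tau^\omega,1]$. Put $\alpha=M\lambda/2$ and $\alpha'=\tau/(2\underline q)$, both at most $1/2$. For $x\in\ell_2$, write $\alpha_x=1-e^{-2\|x\|^2}$. Choose mutually orthogonal points $x_{i\epsilon}$, for $0\le i\le M$ and $\epsilon=\pm1$, with $\alpha_x=1/2$ if $i=0$ and $\alpha_x=\alpha$ if $i\ge1$. Choose mutually orthogonal points $y_{j\epsilon'}$, for $1\le j\le N$ and $\epsilon'=\pm1$, with $\alpha_y=\alpha'$.

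Let $(q_j)$ be a probability vector. For each $j$, let $(\pi_{ij})_{i=1}^M$ be a probability vector, and put $\pi_{0j}=1$. Given $\theta_{ij}\in[-1,1]$, define
\begin{align}\label{eq:table}
P(X=x_{i\epsilon},Y=y_{j\epsilon'})=\tfrac18q_j\pi_{ij}(1+\epsilon\epsilon'\theta_{ij}).
\end{align}
An observation falls in the cell $(i,j)$ with probability $q_j\pi_{ij}/2$. Given the cell, $\epsilon\epsilon'$ has mean $\theta_{ij}$, and $\epsilon'$ is an independent fair sign. For $i\ge1$, put
\[
p_i=\sum_jq_j\pi_{ij},\qquad T_i=p_i^{-1}\sum_jq_j\pi_{ij}\theta_{ij}\theta_{0j}.
\]
For $i\ge0$, let $f_i$ be $\kappa(\cdot,x_{i+})-\kappa(\cdot,x_{i-})$ scaled to unit norm. These functions are orthonormal.

\begin{lemma}\label{lem:table}
Let $c>0$ be sufficiently small. Suppose $\varkappa\ge1$ and $h,w>0$ satisfy
\begin{align}\label{eq:hw}
h\le c\varkappa^{-1/2}\tau^{s-1/2},\qquad
\lambda^{1/2}w\le\min\{h,\ c(\varkappa\tau)^{-1/2}\lambda^r\}.
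\end{align}
Suppose also that
\begin{enumerate}[(i)]
\item $\underline q\le q_j\le\varkappa\underline q$ and $p_i\ge1/(2M)$ for all $j$ and $i\ge1$;
\item $\sum_jq_j\theta_{0j}^2\le2h^2$;
\item $\|\sum_jq_jv_jv_j\trans\|\le2w^2/M$, both for $v_j=(\pi_{ij}-1/M)_{i\ge1}$ and for $v_j=(\pi_{ij}\theta_{ij})_{i\ge1}$.
\end{enumerate}
Then \eqref{eq:table} belongs to $\mathcal P$, and $\langle f_i,\Lambda f_0\rangle=T_i/(2\sqrt{M\lambda})$ for $i\ge1$.
\end{lemma}

\begin{proof}
The Gram matrix on the support of $X$ is $uu\trans+\mathrm{diag}(\alpha_x)$, where $u_x=e^{-\|x\|^2}$. The Gram matrix for $Y$ has the same form. Both are nonsingular, so Assumption \ref{a:dense} holds.

Every $f\in\Hcal_X$ is $\sum_xc_x\kappa(\cdot,x)$ with $\sum_xc_x=0$. Writing $P_x=P(X=x)$, we have
\[
\sum_x\alpha_xc_x^2\le\|f\|^2=\sum_xc_x\{f(x)-\E f(X)\}
\le\Big(\sum_xc_x^2/P_x\Big)^{1/2}\var\{f(X)\}^{1/2}.
\]
Thus $\Sigma\succeq\min_x(\alpha_xP_x)I\succeq(\lambda/16)I$. The same argument gives $S\succeq(\tau/4)I$. For $g\in\Hcal_Y$ with coefficients $c_y$, we have $g(y)=\alpha'c_y$ and $\|g\|^2=\alpha'\sum_yc_y^2$, so $S\preceq(\varkappa\tau/4)I$. The function $f_0$ equals $\pm1/2$ at $x_{0\pm}$ and vanishes at the other support points. It follows that $\Sigma f_0=f_0/8$.

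Up to a constant vector, $\E\{\kappa(\cdot,X)\mid Y=y_{j\epsilon'}\}$ equals
\[
\frac{\epsilon'\theta_{0j}}4f_0+\frac14\sum_{i\ge1}\sum_{\epsilon}
(\pi_{ij}-1/M+\epsilon\epsilon'\pi_{ij}\theta_{ij})\kappa(\cdot,x_{i\epsilon}).
\]
Split $C=C'+C''$ accordingly. The range of $C'$ lies in the span of $f_0$, and (ii) gives $\|C'\|\lesssim(\varkappa\tau)^{1/2}h$. A combination of the $\kappa(\cdot,x_{i\epsilon})$, $i\ge1$, whose coefficients $c_x$ sum to zero has squared norm $\alpha\sum c_x^2$. Hence (iii) and \eqref{eq:CS} give $\|C''\|\lesssim(\varkappa\tau\lambda)^{1/2}w$. By \eqref{eq:hw},
\begin{align*}
\|\Sigma^{-r}C\|&\lesssim(\varkappa\tau)^{1/2}(h+\lambda^{1/2-r}w)\lesssim c,\\
\|S^{-s}C^*\|&\lesssim\tau^{-s}(\varkappa\tau)^{1/2}(h+\lambda^{1/2}w)\lesssim c.
\end{align*}
This proves Assumption \ref{a:range}.

On $\{X=x\}$,
\[
\ell_X(t)=\sup_f\frac{\{f(x)-\E f(X)\}^2}{\var\{f(X)\}+t\|f\|^2}\le\frac1{P_x},
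\]
and $1/P_x=4$ at $x_{0\pm}$. Let $\bar f$ be the conditional mean of $f(X)$ on the other points, which have total mass $1/2$. At those points $\{f(x)-\bar f\}^2\le2\alpha\|f\|^2$, and $\{\bar f-\E f(X)\}^2\le\var\{f(X)\}$. There we obtain
\[
\ell_X(t)\le\min(8M,2+4\alpha/t)\le2+8\lambda^{-\nu}\min(1,\lambda/t)\le10t^{-\nu}.
\]
Similarly, $\ell_Y(t)\le\min(2/\underline q,2\alpha'/t)\le2t^{-\omega}$. Thus Assumption \ref{a:cap} holds, in its almost sure form.

Finally, $\E\{f_0(X)\mid Y=y_{j\epsilon'}\}=\epsilon'\theta_{0j}/4$. The conditional mean of this variable given $X=x_{i\epsilon}$ is $\epsilon T_i/4$. As in the proof of Theorem \ref{th:pop}(c), this is $(\Lambda f_0)(x_{i\epsilon})$ up to a constant. The normalizing factor of $f_i$ is $(2\alpha)^{1/2}=(M\lambda)^{1/2}$, and the formula follows.
\end{proof}

\noindent\textit{Reduction to signs.} We use Assouad's argument \citep[Chapter 2]{Tsybakov}. Draw $\eta$ uniformly from $\{-1,1\}^M$, and let the table depend on $\eta$ and on independent auxiliary variables. Let $\mathbb P_\eta$ be the law of the sample, averaged over the auxiliary variables. Suppose that \eqref{eq:hw} holds and that:
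\begin{enumerate}
\item[(A)] with prior probability tending to one, (i)--(iii) hold and $\eta_iT_i\ge T$ for all $i$;
\item[(B)] changing one coordinate of $\eta$ changes $\mathbb P_\eta$ by at most $1/4$ in total variation.
\end{enumerate}
Estimate $\eta_i$ by the sign of $\langle f_i,\check\Lambda f_0\rangle$. By (B), the expected number of errors is at least $3M/8$. Hence there are at least $M/8$ errors with probability at least $2/7$. By (A), Lemma \ref{lem:table}, and Bessel's inequality, for large $n$ some $P\in\mathcal P$ satisfies
\begin{align}\label{eq:assouad}
P\{\|\check\Lambda-\Lambda\|\ge T/(32\lambda)^{1/2}\}\ge1/4.
\end{align}

To verify (B), we use
\[
\mathsf H^2(p,q)=\sum(\sqrt p-\sqrt q)^2,\qquad \mathsf D(p,q)=\sum\frac{(p-q)^2}{p+q}.
\]
Total variation is at most $\mathsf H$, and $\mathsf H^2\le\mathsf D\le2\mathsf H^2$. Also, $\mathsf H^2$ is jointly convex and subadditive over products. Two signs with means $\pm a$ have $\mathsf D=2a^2$. Two signs with means $a_0\pm a\in[-1/2,1/2]$ have $\mathsf D\le4a^2$. Below, $c$ is a sufficiently small constant.

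\medskip\noindent\textit{First prior.} Take $N=\tau=\underline q=\varkappa=1$, $\lambda=n^{-1/(2r-1+\nu)}$, $M=\lfloor\lambda^{-\nu}\rfloor$, $h=c$, and $w=c\lambda^{r-1/2}$. Set $\pi_{i1}=1/M$, $\theta_{01}=h$, and $\theta_{i1}=w\eta_i$. Then \eqref{eq:hw} holds, and (A) holds with $T=hw$. Changing one sign gives $\mathsf H^2\le nw^2/M\lesssim c^2$, which proves (B). The bound in \eqref{eq:assouad} has order $\lambda^{r-1}=n^{-\gamma_X}$.

This proves the theorem for admissible pairs with $s\ge1$. For $s<1$, the other three priors all use
\[
\lambda=\tau^{s/r},\qquad h=c\varkappa^{-1/2}\tau^{s-1/2},\qquad
w=h\lambda^{-1/2}=c\varkappa^{-1/2}\tau^{\delta/2}.
\]
Then \eqref{eq:hw} holds, and $hw\lambda^{-1/2}=c^2\tau^\delta/\varkappa$.

\medskip\noindent\textit{Second prior.} Take $\tau=n^{-1/D_1}$, $M=N=\lfloor\tau^{-\chi}\rfloor$, $q_j=\underline q=1/N$, and $\varkappa=1$. For $i\ge1$, set
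\[
\pi_{ij}=(1-w)/M+w\Ind(i=j),\qquad\pi_{ij}\theta_{ij}=w\Ind(i=j),\qquad\theta_{0j}=h\eta_j.
\]
Here $p_i=1/M$ and $T_i=hw\eta_i$. Both matrices in (iii) have norm at most $w^2/M$, so (A) holds. Changing $\eta_i$ affects only the cell $(0,i)$, and $\mathsf H^2\le nh^2/M\lesssim c^2n\tau^{D_1}=c^2$. The resulting bound has order $n^{-\delta/D_1}$.

\medskip\noindent\textit{Third prior.} This is needed only if $D_2>D_1$. By \eqref{eq:D}, that forces $\chi=\nu s/r<\omega/2$. Take $\tau=n^{-1/D_2}$, $N=\lfloor\tau^{-\omega}\rfloor$, $q_j=\underline q=1/N$, and $\varkappa=1$. Let $M$ be the largest power of two not exceeding $\lambda^{-\nu}$. Then $M^2/N\to0$. Reduce $h$ and $w$ by a common factor of at most $\sqrt2$ so that $w^{-2}$ is a power of two. Put $k=\min(M,w^{-2})$.

Divide $\{1,\ldots,M\}$ into $k$ equal blocks. For each block $l$ and each $j$, independently draw a uniform index $i(l,j)$ from the block and a fair sign $\sigma_{lj}$. Set
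\[
\pi_{i(l,j),j}=1/k,\qquad\theta_{i(l,j),j}=w\sqrt k\,\sigma_{lj},\qquad
\theta_{0j}=\frac h{\sqrt k}\sum_{l=1}^k\eta_{i(l,j)}\sigma_{lj},
\]
and let all other $\pi_{ij},\theta_{ij}$ with $i\ge1$ vanish. Note that $w\sqrt k\le1$ and $|\theta_{0j}|\le h/w=\lambda^{1/2}\le1/2$ for large $n$.

We first verify (A), uniformly in $\eta$. Each type of vector in (iii) is i.i.d.\ over $j$, with
\[
\|v_j\|^2\le w^2,\qquad\E(v_jv_j\trans)\preceq(w^2/M)I.
\]
For the second type, both are equalities. The first type vanishes if $k=M$. Otherwise $w^2=1/k$, and its blocks are independent and centered, with covariance at most $(kM)^{-1}I$. Chebyshev's inequality in Frobenius norm shows that (iii) fails with probability at most $2M^2/N$. Condition (ii) follows from (iii), since $\theta_{0j}=(h/w)\eta\trans v_j$ for the second type.

Let $\mathcal J_i=\{j:\pi_{ij}>0\}$. Its size is binomial with mean $Nk/M$, and $p_i=|\mathcal J_i|/(Nk)$. By Chebyshev's inequality and a union bound, (i) fails with probability at most $4M^2/N$. If $i$ lies in block $l$, then $T_i=hw(\eta_i+Z_i)$, where
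\[
Z_i=\frac1{|\mathcal J_i|}\sum_{j\in\mathcal J_i}\sum_{l'\ne l}\eta_{i(l',j)}\sigma_{lj}\sigma_{l'j}.
\]
Given indices that satisfy (i), $Z_i$ has mean zero and variance at most $k/|\mathcal J_i|\le2M/N$. So $\max_i|Z_i|\le1/2$, except with conditional probability $8M^2/N$. This proves (A) with $T=hw/2$.

For (B), fix $i$ and the other coordinates of $\eta$. Condition on all the indices $i(l,j)$, on the cells of all observations, and on the $\sigma_{lj}$ with $i(l,j)\ne i$. The joint law of these variables does not involve $\eta_i$. The observed products $\epsilon\epsilon'$ are now independent across $j$, and their law involves $\eta_i$ only for $j\in\mathcal J_i$.

For such a $j$, one fair sign $\sigma$ remains hidden. It affects the $A_j$ observations in the cell $(i,j)$, whose products have mean $w\sqrt k\,\sigma$. It also affects the $B_j$ observations in the cell $(0,j)$, whose products have a known mean shifted by $\eta_i\sigma h/\sqrt k$. Let $U_\sigma$ and $U'_{\eta_i\sigma}$ be the laws of these two groups of products. Their joint law under $\eta_i=\pm1$ is $Q_\pm=\frac12\sum_\sigma U_\sigma\times U'_{\pm\sigma}$. Consequently
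\[
Q_+\pm Q_-=\tfrac12(U_+\pm U_-)\times(U'_+\pm U'_-),
\]
and $\mathsf D$ factorizes:
\[
\mathsf D(Q_+,Q_-)=\tfrac12\mathsf D(U_+,U_-)\mathsf D(U'_+,U'_-)
\lesssim(A_jw^2k)(B_jh^2/k).
\]
Since $\E(\pi_{ij})=1/M$, we have $\sum_j\E(A_jB_j)\le n^2/(4MN)$. Summing over $j$ and removing the conditioning gives
\[
\mathsf H^2\lesssim\frac{n^2h^2w^2}{MN}\lesssim c^4n^2\tau^{2D_2}=c^4.
\]
This proves (B). The resulting bound has order $n^{-\delta/D_2}$.

\medskip\noindent\textit{Fourth prior.} Let $K=\lceil\log n\rceil$ and $\varkappa=4K^2$. We claim that there are random variables $z\in[1/\varkappa,1/2]$ and $\zeta\in\{-1,1\}$ with
\begin{align}\label{eq:moments}
\E(\zeta z)\ge1/\varkappa,\qquad\E(\zeta z^l)=0\quad(2\le l\le K).
\end{align}
Let $p$ be a polynomial of degree at most $K$ with $p(0)=0$ and $p'(0)=1$, and let $a=\max_{[0,1/2]}|p|$. Markov's polynomial inequality gives $|p'|\le\varkappa a$ on $[0,1/2]$. Hence $a\ge1/\varkappa$, and $|p|<a$ on $[0,1/\varkappa)$. So the identity function has uniform distance at least $1/\varkappa$ from the span of $z^2,\ldots,z^K$ on $[1/\varkappa,1/2]$. By the Hahn--Banach and Riesz theorems, some signed measure of total variation one annihilates this span and gives the identity an integral of at least $1/\varkappa$. Its polar decomposition yields \eqref{eq:moments}.

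Take $M=1$, $N=2n$, $\underline q=1/(\varkappa n)$, and $\tau=\underline q^{1/\omega}$. For $j\le n$, draw independent copies $(z_j,\zeta_j)$ and independent fair signs $\sigma_j$. Set
\[
q_j=z_j/n,\qquad q_{n+j}=(1-z_j)/n,\qquad
\theta_{0j}=h\sigma_j,\qquad\theta_{1j}=w\eta\zeta_j\sigma_j,
\]
and $\theta_{0,n+j}=\theta_{1,n+j}=0$. Conditions (i)--(iii) always hold, and $\eta T_1=hw\,n^{-1}\sum_jz_j\zeta_j$. By Chebyshev's inequality, (A) holds with $T=hw/(2\varkappa)$.

Group the response indices into the pairs $\{j,n+j\}$. Each pair has probability exactly $1/n$, so the assignment of observations to pairs is independent of all the prior variables. Except with probability $n/(K+1)!\to0$, no pair receives more than $K$ observations. Condition on such an assignment. The data from different pairs are then independent.

Consider a pair with $k\le K$ observations, and an outcome in which $l$ specified ones have index $j$. After averaging over $\sigma_j$, its probability has the form
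\[
\E\{z^l(1-z)^{k-l}(a_0+a_1\eta\zeta)\},
\]
where $a_0,a_1$ do not depend on $(z,\zeta,\eta)$. Only products of an even number of the factors $\theta_{0j},\theta_{1j}$ survive the averaging, so $a_1=0$ unless $l\ge2$. By \eqref{eq:moments}, the probability does not depend on $\eta$. This proves (B). The resulting bound has order $\varkappa^{-2}\tau^\delta\asymp n^{-\delta/\omega}(\log n)^{-4-2\delta/\omega}$.

\medskip
For admissible $(r,s)$, we use the prior that gives the largest of the four bounds. For the other pairs, recall that Assumption \ref{a:range} weakens as $r$ or $s$ decreases. If $r\le1$, the first prior built with $r=1$ gives a constant lower bound. If $r>1$ and $1/r+1/s\ge2$, build the second prior with $s$ replaced by $r/(2r-1)\ge s$. Then $\delta=0$ and $w=c$, and the bound is again constant. This completes the proof of Theorem \ref{th:lower}. \eop

\begin{thebibliography}{99}\small

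\bibitem[Bickel and Ritov(1988)]{BR}
Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A} 50, 381--393.

\bibitem[Blanchard and M\"ucke(2018)]{BM}
Blanchard, G. and N. M\"ucke (2018). Optimal rates for regularization of statistical inverse learning problems. {\it Foundations of Computational Mathematics} 18, 971--1013.

\bibitem[Choi et al.(2026)]{CTL}
Choi, C. F., Y. Tang, and B. Li (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

\bibitem[Douglas(1966)]{Douglas}
Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. {\it Proceedings of the American Mathematical Society} 17, 413--415.

\bibitem[Fischer and Steinwart(2020)]{FS}
Fischer, S. and I. Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. {\it Journal of Machine Learning Research} 21(205), 1--38.

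\bibitem[Jin et al.(2022)]{Jin}
Jin, J., Y. Lu, J. Blanchet, and L. Ying (2022). Minimax optimal kernel operator learning via multilevel training. arXiv:2209.14430.

\bibitem[Lee et al.(2013)]{LLC}
Lee, K.-Y., B. Li, and F. Chiaromonte (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. {\it Annals of Statistics} 41, 221--249.

\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields} 113, 221--253.

\bibitem[Li and Song(2017)]{LiSong}
Li, B. and J. Song (2017). Nonlinear sufficient dimension reduction for functional data. {\it Annals of Statistics} 45, 1059--1095.

\bibitem[Li(1991)]{Li91}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\it Journal of the American Statistical Association} 86, 316--327.

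\bibitem[McClean et al.(2024)]{McClean}
McClean, A., S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

\bibitem[Meunier et al.(2024)]{Meunier}
Meunier, D., Z. Shen, M. Mollenhauer, A. Gretton, and Z. Li (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.

\bibitem[Newey and Robins(2018)]{NR}
Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Oliveira(2010)]{Oliveira}
Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.

\bibitem[Robins et al.(2009)]{Robins}
Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics} 3, 1305--1321.

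\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem[Virta et al.(2022)]{VLL}
Virta, J., K.-Y. Lee, and L. Li (2022). Sliced inverse regression in metric spaces. arXiv:2206.11511.

\bibitem[Wu and Yang(2019)]{WY}
Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Annals of Statistics} 47, 857--883.

\bibitem[Zeng et al.(2024)]{Zeng}
Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\end{thebibliography}
\end{document}
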